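# Exact Sum Capacity of a Class of Gaussian Two-way Diamond Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals exchange messages through two relays over reciprocal Gaussian links. All nodes are half-duplex, the schedule is fixed, and power is constrained in each state. Prathyusha, Bhashyam and Thangaraj left a gap between their protocols and their cut-set bound for this channel. We show that their sum-rate bound is attained exactly, at finite SNR, when the two terminals have sufficiently strong links to different relays. In the optimal protocol, each terminal echoes part of what it has decoded back to its own relay. Non-adaptive terminals achieve strictly less. In the symmetric channel with positive gains, SNR $\gamma$ on the two strong links and SNR $\beta$ on the other two, the sum capacity is $2\log_2(1+\beta)$ if $1+\gamma+\beta\ge(1+\beta)^3$. For $\beta\le0.8$ this condition is also necessary, although the cut-set bound already takes that value when $1+\gamma+\beta\ge(1+\beta)^2$. With full-duplex nodes, a similar condition yields the whole capacity region.

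## I. Introduction

In the Gaussian diamond channel [2], a source reaches a destination through two parallel relays. The one-way half-duplex capacity was found in [3] to within 0.71 bit, and exactly when the four link capacities satisfy one equation. Bounds sharper than the cut-set bound are known for several one-way Gaussian relay networks [4]–[6].

For two-way traffic through one relay, lattice codes come within half a bit of capacity [7]. The two-way half-duplex diamond channel was studied in [1]. That paper gives a cut-set outer bound and three protocols (two-way MDF, CF-BC and CF-CMAC). It suggests that closing the gap will need state 14, in which both terminals transmit to both relays. For full-duplex nodes, [8] finds the capacity region of the linear deterministic model and a four-bit approximation for a special symmetric Gaussian model, and [9] gives compress-and-forward regions. Noisy network coding [10] gives constant-gap approximations for general multicast networks. None of these results determines the two-way Gaussian sum capacity on an open set of gains.

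In this paper we ask when the bound of [1] is attained on a cut that puts one terminal and one relay on each side. Let $c$ be the sum of the capacities of the two links across this cut. In the fixed-schedule model of [1], we prove the following.

1. If the other two links are strong enough, the sum capacity is exactly $c$ (Theorem 2).
2. Under two explicit inequalities on the gains, our protocol attains every pair of sum rate $c$ that any interactive code attains (Theorem 1(b)). This gives a sharp threshold for symmetric channels with $\beta\le0.8$ (Theorem 3).
3. For all nonzero gains, non-adaptive terminals stay strictly below $c$ (Theorem 1(c)). At the symmetric threshold, protocols that avoid state 14 lose more than one eighth of the sum capacity (Section VII).

We also obtain the exact capacity region of a class of full-duplex channels (Theorem 4).

The protocol combines classical ingredients: decoding very strong interference first [11], decoding with one's own message as side information [12], and resolving a codeword in a later block [13]. The converse involves the dirty-paper coefficient [14], whose use in compute-and-forward is shown in [15]. It applies Talagrand's inequality [16] in the manner of Polyanskiy and Wu [17], and a conditional independence argument related to dependence balance [18].

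## II. Two-way Gaussian Diamond Channel

Terminals $A$ and $B$ have independent uniform messages $W_a$ and $W_b$, of rates $R_a$ and $R_b$. The relays are $R_1$ and $R_2$. A listening node has input zero, and a transmitting node has no output. The listening nodes receive

$$
\begin{aligned}
Y_1&=h_{a1}X_a+h_{b1}X_b+Z_1,& Y_a&=h_{a1}X_1+h_{a2}X_2+Z_a,\\
Y_2&=h_{a2}X_a+h_{b2}X_b+Z_2,& Y_b&=h_{b1}X_1+h_{b2}X_2+Z_b.
\end{aligned}
$$

The noises are independent $\mathcal{CN}(0,1)$, and the gains are real and nonzero. Put $\gamma_{ij}=h_{ij}^2$, $C(x)=\log(1+x)$ and $C_{ij}=C(\gamma_{ij})$. Logarithms are to base 2.

A *state* specifies which nodes transmit. As in the bound of [1], the sequence of states is fixed in advance, and the expected power of each node, averaged over the uses of each state, is at most 1. A relay's input is a function of its past outputs. A terminal's input is a function of its message and its past outputs. A code is *non-adaptive* if each terminal's input depends only on its message. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability.

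We call $A$–$R_2$ and $B$–$R_1$ the *cross links* and put

$$c=C_{a2}+C_{b1}.$$

Both cross links are active in exactly four states, numbered as in [1].

| State | Transmitting nodes | Directions of the cross links |
|---|---|---|
| 14 | $A,B$ | $A\to R_2,\ B\to R_1$ |
| 13 | $R_1,R_2$ | $R_2\to A,\ R_1\to B$ |
| 2 | $A,R_1$ | $A\to R_2,\ R_1\to B$ |
| 5 | $B,R_2$ | $R_2\to A,\ B\to R_1$ |

With $\mu_i$ the fraction of time in state $i$, two of the inequalities of [1, Theorem 1] read

$$
\begin{aligned}
R_a&\le r_a(\mu):=\mu_{14}C_{a2}+\mu_{13}C_{b1}+\mu_2c,\\
R_b&\le r_b(\mu):=\mu_{14}C_{b1}+\mu_{13}C_{a2}+\mu_5c.
\end{aligned}\tag{1}
$$

Hence $R_a+R_b\le c$. The *mirror image* of a statement is obtained by exchanging $A$ with $B$ and $R_1$ with $R_2$.

## III. Outer Bound on the Line $R_a+R_b=c$

Let $\mathcal M$ be the set of probability vectors $\mu=(\mu_2,\mu_5,\mu_{13},\mu_{14})$ satisfying

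$$c\le\mu_{14}\min\{C(\gamma_{a1}+\gamma_{b1}),\,C(\gamma_{a2}+\gamma_{b2})\}+\mu_2C_{a2}+\mu_5C_{b1},\tag{2}$$

$$r_a(\mu)\le\mu_{13}C(\gamma_{b1}+\gamma_{b2})+\mu_2C_{b1},\qquad r_b(\mu)\le\mu_{13}C(\gamma_{a1}+\gamma_{a2})+\mu_5C_{a2}.\tag{3}$$

Inequality (2) limits the information entering a relay. It has no counterpart in the cut-set bound, since the relays are not required to decode. Define

$$\theta_1=(1+\gamma_{b1})\frac{h_{a2}}{h_{a1}}-h_{b1}h_{b2},\qquad \theta_2=(1+\gamma_{a2})\frac{h_{b1}}{h_{b2}}-h_{a1}h_{a2}.$$

**Theorem 1.** *Let $(R_a,R_b)$ lie in the capacity region, with $R_a+R_b=c$. Then $(R_a,R_b)=(r_a(\mu),r_b(\mu))$ for a probability vector $\mu$ on states $2,5,13,14$, and the following hold.*

*(a) The vector $\mu$ satisfies (3) and*

$$R_a\le\mu_{14}C(\gamma_{a1}+\gamma_{a2})+\mu_2C_{a2},\qquad R_b\le\mu_{14}C(\gamma_{b1}+\gamma_{b2})+\mu_5C_{b1}.\tag{4}$$

*(b) If $|\theta_1|<1$ and $|\theta_2|<1$, then $\mu\in\mathcal M$.*

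*(c) The pair cannot be approached by non-adaptive codes.*

*In particular, the non-adaptive sum capacity is always strictly less than $c$.*

The proof occupies the rest of this section. We show that equality in (1) makes each relay decode one linear combination of the terminals' inputs. Under the hypothesis of (b), each relay can then simulate what the other hears in state 14, and so obtain both combinations.

### A. Consequences of equality

Fix a sequence of codes with length $n\to\infty$, vanishing error probability and rates tending to $(R_a,R_b)$. Pass to a subsequence along which the state fractions converge to $\mu$. We write $x\lesssim y$ for $x\le y+o(n)$.

A symbol without a time index denotes a whole sequence, and $Y_j,Z_j$ have coordinates only when node $j$ listens. Put $W=(W_a,W_b)$, and write $Y=\mathbf HX+Z$ for all nodes together. The subscript $\mathcal A$ collects $A$ and $R_1$, and $\mathcal B$ collects $B$ and $R_2$. Conditional divergences are averaged over the conditioning variables.

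The noise at time $t$ is independent of $(W,Y^{t-1})$, which determines $X_t$. For any subvector $Y'$ of $Y$, with noise $Z'$, the chain rule therefore gives

$$h(Y|W)=h(Z),\qquad h(Y'|W)\ge h(Z').\tag{5}$$

Define

$$T_2=Y_2-h_{b2}X_b=h_{a2}X_a+Z_2,\qquad T_b=Y_b-h_{b2}X_2=h_{b1}X_1+Z_b.$$

Let $\sigma_{2,t}^2=1+\gamma_{a2}$ if $A$ transmits at time $t$, and $\sigma_{b,t}^2=1+\gamma_{b1}$ if $R_1$ transmits. Otherwise these numbers equal 1. Let $\Gamma$ be the sum of $\log(\pi e\sigma^2)$ over all coordinates of $Y_{\mathcal B}$.

Given $W_b$, the input $X_{\mathcal B,t}$ is a function of $Y_{\mathcal B}^{t-1}$. Thus $h(Y_{\mathcal B}|W_b)=h(T_2,T_b|W_b)\le\Gamma$. By Fano's inequality and (5),

$$nR_a\lesssim h(Y_{\mathcal B}|W_b)-h(Y_{\mathcal B}|W)\le\Gamma-h(Z_{\mathcal B}).$$

The right side counts $C_{a2}$ for each use of $A\to R_2$ and $C_{b1}$ for each use of $R_1\to B$. Its mirror image counts the opposite directions, so the two add to at most $nc$.

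Since $R_a+R_b=c$, all but $o(n)$ times belong to states $2,5,13,14$. Call these times *regular*. The inputs at the other times have total expected energy $o(n)$. Moreover $(R_a,R_b)=(r_a(\mu),r_b(\mu))$, and

$$h(Y_{\mathcal B}|W_b)=\Gamma-o(n),\qquad h(Y_{\mathcal B}|W)=h(Z_{\mathcal B})+o(n),\tag{6}$$

together with the mirror images.

*Proof of Theorem 1(a).* Let $\rho$ be the average of $\mathbb E[T_{2,t}\overline{X_{b,t}}]$ over the $n_{14}$ uses of state 14. Replacing $T_{2,t}$ by $T_{2,t}-\rho X_{b,t}$ at those times leaves $h(T_2,T_b|W_b)$ unchanged. It reduces the average power there to at most $1+\gamma_{a2}-|\rho|^2$. Hence (6) forces $n_{14}|\rho|^2=o(n)$. The same argument applies to $T_b$ and $X_2$ in state 13. With superscripts denoting restriction to a state, the maximum entropy bound gives

$$
\begin{aligned}
h(Y_2^{(14)})-h(Z_2^{(14)})&\lesssim n\mu_{14}C(\gamma_{a2}+\gamma_{b2}),\\
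h(Y_b^{(13)})-h(Z_b^{(13)})&\lesssim n\mu_{13}C(\gamma_{b1}+\gamma_{b2}).
\end{aligned}\tag{7}
$$

By Fano's inequality and (5), $nR_a\lesssim h(Y_b)-h(Z_b)$. At regular times, $B$ listens only in states 13 and 2. This gives the first inequality in (3), and the second is its mirror image. The inequalities (4) are the cut-set bounds for $\{A\}$ and $\{B\}$, as in [1]. ∎

### B. Two auxiliary lemmas

Consider at most $n$ complex variables $S_t$ and observations $G_t$. Let $S_t'$ be a conditionally independent copy of $S_t$ given $G_t$. We say that $(G_t)$ *locates* $(S_t)$ if

$$\sum_t\mathbb E\min\{1,|S_t-S_t'|\}=o(n).$$

**Lemma 1.** *Suppose that $(G_t)$ locates $(S_t)$ and $\sum_t\mathbb E|S_t|^2=O(n)$. For each fixed $\Delta\in(0,1)$, rounding $[\cdot]$ to a suitably shifted square grid of mesh $\Delta$ gives $\sum_tH([S_t]\mid G_t)=o(n)$. The same holds for some sequence $\Delta_n\to0$.*

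*Proof.* A uniformly shifted grid separates $s$ and $s'$ with probability at most $(2/\Delta)\min\{1,|s-s'|\}$. So for some shift,

$$p:=\frac1n\sum_t\Pr([S_t]\ne[S_t'])\to0.$$

A grid-valued variable with second moment $v$ has entropy at most

$$\log\big(\pi e(1+v/\Delta^2)\big),\tag{8}$$

as one sees by adding noise uniform on a cell. Apply (8) conditionally on the event $[S_t]\ne[S'_t]$. With $H_2$ the binary entropy, data processing and concavity give

$$\sum_tH([S_t]\mid G_t)\le\sum_tH([S_t]\mid[S'_t])\le nH_2(p)+np\log\Big(\pi e\Big(1+\frac{O(1)}{p\Delta^2}\Big)\Big)=o(n).$$

The last assertion follows by a diagonal argument. ∎

Talagrand's inequality [16] implies that any law $P$ on $\mathbb C^k$ can be coupled with $\mathcal{CN}(s,I)$ so that the expected squared distance is at most $D(P\|\mathcal{CN}(s,I))$.

**Lemma 2.** *Let $M$ be discrete with finite entropy. Let $U,U^\circ\in\mathbb C^k$, $k\le n$, have finite second moments, and let $s,s^\circ$ be functions of $M$. Suppose that*

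$$D(P_{U|M}\|\mathcal{CN}(s,I)),\qquad D(P_{U^\circ|M}\|\mathcal{CN}(s^\circ,I)),\qquad \mathbb E\|s-s^\circ\|^2$$

*are all $o(n)$. Then $H(F|U^\circ)\lesssim H(F|U)$ for every function $F$ of $M$.*

*Proof.* Talagrand's inequality gives $\mathbb E\|U-s\|^2=k+o(n)$, and hence $h(U|M)=k\log(\pi e)+o(n)$. With the triangle inequality, it also gives a coupling of $U$ and $U^\circ$, conditionally on $M$, with $\mathbb E\|U-U^\circ\|^2=o(n)$.

Fix $\eta>0$, and let $N\sim\mathcal{CN}(0,\eta I)$ be independent of everything else. Then

$$I(F;U)\le I(F;U^\circ)+I(M;U+N|U^\circ)+I(M;U|U+N).$$

The second term on the right is at most $h(U-U^\circ+N)-h(N)=o(n)$. The third equals $I(M;U)-I(M;U+N)$, which is at most

$$h(U+N|M)-h(U|M)\lesssim n\log(1+\eta).$$

Let $\eta\to0$. ∎

### C. Inputs and messages nearly determine each other

**Lemma 3.** *There are $\Delta=\Delta_n\to0$ and discrete $\hat X$ with the following properties. Each $\hat X_{j,t}$ is a mesh-$\Delta$ rounding of $X_{j,t}$ if $t$ is regular and node $j$ transmits, and is zero otherwise. The quantities*

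$$\mathbb E\|X-\hat X\|^2,\quad H(\hat X|W),\quad H(W_a|W_b,Y_b),\quad \Gamma-h(Y_{\mathcal B}|W_b)$$

*and their mirror images are $O(\Delta^2n)$, and*

$$D\big(P_{Y|W,\hat X}\,\|\,\mathcal{CN}(\mathbf H\hat X,I)\big)=O(\Delta^2n).\tag{9}$$

*Furthermore, if each $\tilde X_{j,t}$ is a function of $\hat X_{j,t}$ and $\mathbb E\|X-\tilde X\|^2=o(n)$, then $H(W|\tilde X)=o(n)$.*

*Proof.* Put $G_t=(W,Y_{\mathcal B}^{t-1})$. By the chain rule, the second part of (6) says that $\sum_tI(X_{\mathcal A,t};Y_{\mathcal B,t}|G_t)=o(n)$. Whenever $A$ transmits at a regular time, $R_2$ listens. Summing over those times,

$$\sum_t\mathbb E\,D\big(\mathcal{CN}(h_{a2}X_{a,t},1)\,\|\,P_{T_{2,t}|G_t}\big)=o(n).$$

The total variation distance between $\mathcal{CN}(h_{a2}x,1)$ and $\mathcal{CN}(h_{a2}x',1)$ is at least a positive constant times $\min\{1,|x-x'|\}$. Pinsker's inequality and the triangle inequality therefore show that $(G_t)$ locates $(X_{a,t})$. The same holds for $X_1$, which is heard by $B$.

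For fixed $\Delta$, Lemma 1 now gives $H(\hat X_{\mathcal A}|W,Y_{\mathcal B})=o(n)$. Since $\hat X_{\mathcal A}$ is a function of $(W,Y_{\mathcal A})$, (5) and (6) give

$$I(\hat X_{\mathcal A};Y_{\mathcal B}|W)\le I(Y_{\mathcal A};Y_{\mathcal B}|W)=h(Y_{\mathcal A}|W)+h(Y_{\mathcal B}|W)-h(Z)=o(n).$$

Together with the mirror image, this shows $H(\hat X|W)=o(n)$. The four stated bounds follow by letting $\Delta\to0$ slowly enough, and we also arrange that $\Delta^2n\ge1$. By (5), the divergence in (9) equals

$$(\log e)\,\mathbb E\|\mathbf H(X-\hat X)\|^2+I(Y;\hat X|W),$$

which proves (9).

For the last assertion, the same computation with mean $\mathbf H\tilde X$ gives

$$I(W;Y|\tilde X)\le D\big(P_{Y|W,\hat X}\,\|\,\mathcal{CN}(\mathbf H\tilde X,I)\big)=o(n).$$

Let $Q$ be the law of $(W,Y)$ when the same encoders run over the channel $Y=\mathbf H\tilde X+Z$. Then $D(P\|Q)=(\log e)\,\mathbb E\|\mathbf H(X-\tilde X)\|^2=o(n)$. Under $Q$, the conditional law of $W$ given $(\tilde X,Y)$ is proportional to

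$$\mathbf 1\{\tilde x_a(w_a,Y_a)=\tilde X_a\}\,\mathbf 1\{\tilde x_b(w_b,Y_b)=\tilde X_b\},$$

which is a product law. Hence, under the true law, $I(W_a;W_b|\tilde X,Y)\le D(P\|Q)=o(n)$. By Fano's inequality,

$$H(W|\tilde X,Y)\le H(W_a|W_b,Y)+H(W_b|W_a,Y)+I(W_a;W_b|\tilde X,Y)=o(n).$$

Adding $I(W;Y|\tilde X)$ completes the proof. ∎

### D. What a relay must decode

Put $\alpha_1=\gamma_{b1}/(1+\gamma_{b1})$ and $\alpha_2=\gamma_{a2}/(1+\gamma_{a2})$. At the times when the corresponding relay listens, define

$$L_1=h_{b1}\hat X_b+\alpha_1h_{a1}\hat X_a,\qquad L_2=h_{a2}\hat X_a+\alpha_2h_{b2}\hat X_b.$$

**Lemma 4.** *For $i=1,2$, there is a rounding $\hat L_i$ of $L_i$, with vanishing mesh, such that $H(\hat L_i|Y_i)=o(n)$.*

*Proof.* We treat $i=2$. Let $\mathcal T$ be the set of times when $R_2$ listens. Put $S=h_{a2}\hat X_a+h_{b2}\hat X_b$ and $V=(W,\hat X,Y_b)$. Write $\phi_v$ for the $\mathcal{CN}(0,v)$ density and $\hat x_2(\cdot)$ for the rounded encoder of $R_2$.

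*Step 1: two approximations to the law of $Y_2$ given $V$.* Define

$$Q_1(y|V)=\prod_{t\in\mathcal T}\phi_1(y_t-S_t),$$

$$Q_2(y|V)\propto\mathbf 1\{\hat x_2(y)=\hat X_2\}\prod_{t\in\mathcal T}\phi_{\sigma^2_{2,t}}(y_t-h_{b2}\hat X_{b,t}).$$

We claim that

$$D(P_{Y_2|V}\|Q_1)+D(P_{Y_2|V}\|Q_2)=O(\Delta n).\tag{10}$$

For $Q_1$, this follows from (9) and the chain rule.

For $Q_2$, define a law $Q$ on $(W_b,Y_2,Y_b)$ as follows. Take $W_b$ uniform, run the encoders of $B$ and $R_2$, and generate their outputs successively as

$$Y_{2,t}\sim\mathcal{CN}(h_{b2}\hat X_{b,t},\sigma_{2,t}^2),\qquad Y_{b,t}\sim\mathcal{CN}(h_{b2}\hat X_{2,t},\sigma_{b,t}^2).$$

The power constraints, Lemma 3 and the Cauchy–Schwarz inequality give

$$D(P\|Q)\le\Gamma+O(\Delta n)-h(Y_{\mathcal B}|W_b)=O(\Delta n).$$

Let $V_0=(W_b,Y_b,\hat X_2)$. In the density of $Q$, the factors for $Y_b$ depend on $Y_2$ only through $\hat X_2$. So $Q_2$ is the conditional law of $Y_2$ given $V_0$ under $Q$, and $D(P_{Y_2|V_0}\|Q_2)=O(\Delta n)$. Conditioning on $V$ instead of $V_0$ adds

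$$I(Y_2;V|V_0)\le H(W_a|W_b,Y_b)+H(\hat X|W)=O(\Delta^2n).$$

This proves (10).

*Step 2: reduction to one coordinate.* Let $k=\lceil n\sqrt\Delta\,\rceil$. If $|\mathcal T|\le k$, constant observations locate $L_2$, and Lemma 1 finishes the proof.

Otherwise, choose distinct $t_1,\dots,t_k\in\mathcal T$ uniformly at random. For each $j$, consider the law of $Y_{2,t_j}$ given $V$ and the coordinates of $Y_2$ outside $\{t_1,\dots,t_j\}$. By the chain rule, its divergences from the corresponding conditionals of $Q_1$ and $Q_2$, summed over $j$, are at most the left side of (10).

Hence there is a fixed set $E\subset\mathcal T$, with $|E|<k$, that has the following property. For $t\in\mathcal T\setminus E$, let $J_t$ be the coordinates of $Y_2$ outside $E\cup\{t\}$. Let $q_{1,t}$ and $q_{2,t}$ be the conditional densities of coordinate $t$ given $(V,J_t)$ under $Q_1$ and $Q_2$. Then, on average over $t$, the true conditional law has divergence $O(\sqrt\Delta)$ from each of them. By Pinsker's inequality, $\varepsilon_t:=\|q_{1,t}-q_{2,t}\|_1$ satisfies $\sum_t\mathbb E\,\varepsilon_t=o(n)$.

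*Step 3: comparison of the two densities.* Put $G_t=(Y_{2,t},J_t,\hat X_2,\hat X_{b,E})$. For regular $t\in\mathcal T\setminus E$,

$$q_{1,t}(y)=\phi_1(y-S_t),\qquad q_{2,t}(y)\propto g_t(y)\,\phi_{1+\gamma_{a2}}(y-h_{b2}\hat X_{b,t}).$$

Here $g_t$ is the indicator in $Q_2$, integrated against the Gaussian factors indexed by $E$. In particular, $g_t$ is determined by $G_t$. Expanding the squares gives

$$\frac{q_{2,t}(y)}{q_{1,t}(y)}=\kappa_t\,g_t(y)\,e^{\alpha_2|y|^2}\,e^{-2\operatorname{Re}(\bar yL_{2,t})},\tag{11}$$

where $\kappa_t$ does not depend on $y$.

Take a conditionally independent copy of $V$ given $G_t$, and mark its quantities with primes. Both copies have the same $g_t$ and $Y_{2,t}$. Fix $K>0$ and $\eta\in(0,1/2)$, and suppose that $|Y_{2,t}-S_t|$ and $|Y_{2,t}-S_t'|$ are at most $K$. On the unit disc centred at $Y_{2,t}$, both $q_{1,t}$ and $q'_{1,t}$ are then at least $e^{-(K+1)^2}/\pi$.

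Suppose also that $\varepsilon_t$ and $\varepsilon'_t$ are below a small constant depending only on $K$ and $\eta$. By Markov's inequality, both ratios (11) then lie in $[1-\eta,1+\eta]$ on a subset of the disc of area at least $\pi/2$. Divide one ratio by the other. On this subset, $\operatorname{Re}(\bar y(L_{2,t}-L'_{2,t}))$ lies in an interval of length $\ln\frac{1+\eta}{1-\eta}\le3\eta$. A strip of width $w$ meets the disc in area at most $2w$, so

$$|L_{2,t}-L'_{2,t}|\le12\eta/\pi.$$

The probabilities that these suppositions fail sum over $t$ to $O(n/K^2)+o(n)$. There are only $o(n)$ times that are irregular or in $E$, and for them we take $G_t$ constant. Since $K$ and $\eta$ are arbitrary, $(G_t)$ locates $(L_{2,t})$.

Each $G_t$ is a function of $(Y_2,\hat X_{b,E})$. By (8) and concavity, $H(\hat X_{b,E})=O(n\sqrt\Delta\log(1/\Delta))=o(n)$. Lemma 1 therefore gives a rounding, with its own vanishing mesh, such that

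$$H(\hat L_2|Y_2)\le H(\hat X_{b,E})+\sum_tH(\hat L_{2,t}|G_t)=o(n).\qquad∎$$

### E. Completion of the proof

*Proof of Theorem 1(b).* Let $\Omega$ consist of $Y_2$ and the coordinates of $Y_1$ outside state 14. We show that $\Omega$ nearly determines both messages.

With $\tau=h_{a1}/h_{a2}-\theta_2$, direct substitution shows that in state 14

$$h_{a1}\hat X_a+h_{b1}\hat X_b=\theta_2(h_{a2}\hat X_a+h_{b2}\hat X_b)+\tau L_2.\tag{12}$$

In state 14, define

$$Y_1^\circ=\theta_2Y_2+\tau\hat L_2+\sqrt{1-\theta_2^2}\,N,$$

where $N$ is fresh $\mathcal{CN}(0,I)$ noise. At the other times when $R_1$ listens, put $Y_1^\circ=Y_1$.

Given $M=(W,\hat X)$, this operation maps $\mathcal{CN}(\mathbf H\hat X,I)$ to a Gaussian law with identity covariance. By (12), its mean is within $o(1)$ of $h_{a1}\hat X_a+h_{b1}\hat X_b$ in every coordinate. By (9) and data processing, Lemma 2 applies to $Y_1$ and $Y_1^\circ$.

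Take $F=(\hat L_1,\hat X_1)$. Since $\hat X_1$ is a function of $Y_1$, Lemma 4 gives $H(F|Y_1)=o(n)$, and so $H(F|Y_1^\circ)=o(n)$. Now $Y_1^\circ$ is generated from $(\Omega,\hat L_2)$ and independent noise, and $H(\hat L_2,\hat X_2|Y_2)=o(n)$. Therefore

$$H(\hat L_1,\hat L_2,\hat X_1,\hat X_2\mid\Omega)=o(n).\tag{13}$$

In state 14, the map $(\hat X_a,\hat X_b)\mapsto(L_1,L_2)$ is singular only if $h_{a1}h_{a2}h_{b1}h_{b2}=(1+\gamma_{a2})(1+\gamma_{b1})$. In that case

$$\theta_1=-\frac{1+\gamma_{b1}}{h_{a1}h_{a2}},\qquad\theta_2=-\frac{1+\gamma_{a2}}{h_{b1}h_{b2}},$$

so $\theta_1\theta_2=1$, which the hypothesis excludes. In state 2 we have $L_2=h_{a2}\hat X_a$, and in state 5 we have $L_1=h_{b1}\hat X_b$. Thus $(\hat L_1,\hat L_2)$ determines every coordinate of $\hat X_a$ and $\hat X_b$ to within $o(1)$.

Apply Lemma 1 to obtain roundings $\tilde X_a,\tilde X_b$ of $\hat X_a,\hat X_b$, and put $\tilde X_i=\hat X_i$ for the relays. By (13), $H(\tilde X|\Omega)=o(n)$, so Lemma 3 gives $H(W|\Omega)=o(n)$. By (5) and (7),

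$$nc\lesssim I(W;\Omega)\lesssim n\big[\mu_{14}C(\gamma_{a2}+\gamma_{b2})+\mu_2C_{a2}+\mu_5C_{b1}\big].$$

This inequality and its mirror image are (2). ∎

*Proof of Theorem 1(c).* Suppose the codes are non-adaptive. Then $W_b$ determines $\hat X_b$, so $(W_b,\hat L_2)$ determines $\hat X_a$ to within $o(1)$. Lemmas 1 and 4 give a rounding $\tilde X_a$ of $\hat X_a$, with vanishing mesh, such that $H(\tilde X_a|W_b,Y_2)=o(n)$. Since $Y_b$ is generated from $(Y_1,Y_2)$ and independent noise,

$$nR_a\lesssim I(W_a;Y_2|W_b)+H(\tilde X_a|W_b,Y_2)+I(W_a;Y_1|W_b,Y_2,\tilde X_a).$$

The first term is at most $n(\mu_{14}+\mu_2)C_{a2}+o(n)$. The last is at most $h(Y_1-h_{a1}\tilde X_a-h_{b1}X_b)-h(Z_1)=o(n)$.

Comparison with $R_a=r_a(\mu)$ gives $\mu_{13}=\mu_2=0$, and the mirror image gives $\mu_5=0$. Then $\mu_{14}=1$, which contradicts (3). The final assertion of the theorem follows because the non-adaptive capacity region is compact. ∎

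## IV. Proposed Protocol and Achievable Rates

In state 14, $A$ must fill the cross link to $R_2$ while also giving $R_1$ data for the other cross link. Superposition coding would spend power on this extra data and leave it as interference at $R_2$.

The *echo protocol* puts all the data into one full-power codeword, which $R_2$ stores. The extra data then travels along $A\to R_1\to B\to R_2$. Once it arrives, $R_2$ decodes the rest of the stored codeword at the full capacity of the cross link.

**Theorem 2.** *For every $\mu\in\mathcal M$, the pair $(r_a(\mu),r_b(\mu))$ lies in the capacity region. Hence the sum capacity equals $c$ whenever $\mathcal M\ne\emptyset$. This is the case if*

$$\frac{c}{\min\{C(\gamma_{a1}+\gamma_{b1}),C(\gamma_{a2}+\gamma_{b2})\}}+\max\left\{\frac{C_{a2}}{C_{a2}+C\big(\frac{\gamma_{b2}}{1+\gamma_{b1}}\big)},\ \frac{C_{b1}}{C_{b1}+C\big(\frac{\gamma_{a1}}{1+\gamma_{a2}}\big)}\right\}\le1.\tag{14}$$

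For any cross-link SNRs, (14) holds once $\gamma_{a1}$ and $\gamma_{b2}$ exceed a finite value.

*Proof.* Use $K+1$ frames, each running states $14,2,5,13$ in that order with fractions $\mu$. In frame $k\le K$, each terminal has three fresh messages, with the following rates.

| Terminal | $u^k$ | $v^k$ | $s^k$ |
|---|---|---|---|
| $A$ | $\mu_{14}C_{a2}$ | $(\mu_{13}+\mu_2)C_{b1}$ | $\mu_2C_{a2}$ |
| $B$ | $\mu_{14}C_{b1}$ | $(\mu_{13}+\mu_5)C_{a2}$ | $\mu_5C_{b1}$ |

The rows sum to $r_a(\mu)$ and $r_b(\mu)$. Messages with $k\notin\{1,\dots,K\}$ are constants. Multiply all rates by $1-\epsilon$. For each node, state and frame, draw an independent Gaussian codebook with variance just below 1. The steps below and their mirror images are carried out together.

*State 14.* The terminals send

$$x_a(u_a^k,v_a^k,v_b^{k-1})\qquad\text{and}\qquad x_b(u_b^k,v_b^k,v_a^{k-1}).$$

The third index is the echo, decoded in the previous frame.

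Relay $R_1$ decodes all three indices of $x_a$, treating $x_b$ as noise. This succeeds if

$$\mu_{14}C_{a2}+(\mu_{13}+\mu_2)C_{b1}+(\mu_{13}+\mu_5)C_{a2}\le\mu_{14}\big[C(\gamma_{a1}+\gamma_{b1})-C_{b1}\big],$$

which is one of the two inequalities in (2).

Relay $R_1$ then returns to its output in frame $k-1$ and subtracts the codeword of $A$. What remains is $h_{b1}x_b(u_b^{k-1},v_b^{k-1},v_a^{k-2})+Z_1$. The relay has just learned $v_b^{k-1}$, and it decoded $v_a^{k-2}$ earlier. It can therefore decode $u_b^{k-1}$, whose rate is below $\mu_{14}C_{b1}$.

*States 2 and 5.* In state 2, $A$ sends $s_a^k$ to $R_2$, while $R_1$ sends $B$ a part of $v_a^k$ of rate $\mu_2C_{b1}$. These transmissions do not interfere. Let $\bar v_a^k$ be the remaining part, of rate $\mu_{13}C_{b1}$. State 5 is the mirror image.

*State 13.* The relays send

$$x_1(\bar v_a^k,u_b^{k-1},s_b^k)\qquad\text{and}\qquad x_2(\bar v_b^k,u_a^{k-1},s_a^k).$$

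Terminal $B$ knows $\bar v_b^k$. Treating $x_1$ as noise, it decodes $(u_a^{k-1},s_a^k)$ provided that

$$(\mu_{14}+\mu_2)C_{a2}\le\mu_{13}\big[C(\gamma_{b1}+\gamma_{b2})-C_{b1}\big],$$

which is the first inequality in (3). It then subtracts $x_2$ and, knowing $u_b^{k-1}$ and $s_b^k$, decodes $\bar v_a^k$. Thus $B$ knows $v_a^k$ in time to echo it in frame $k+1$.

*Error probability.* Consider the system in which every node is supplied with the correct earlier indices. Each of the finitely many decoding steps is then point-to-point decoding of a Gaussian random code, below capacity, in independent Gaussian noise. A first error in the actual system is an error in this one, so the error probability vanishes as the frame length grows. Codewords that violate the power constraint are replaced by zero, and they are selected with vanishing probability. Fix good codebooks, and let $K\to\infty$ and $\epsilon\to0$.

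Finally, when $\mu_2=\mu_5=0$, conditions (2) and (3) say that $\mu_{14}$ and $\mu_{13}$ are at least the first and second terms of (14). So (14) implies $\mathcal M\neq\emptyset$. ∎

When $|\theta_1|,|\theta_2|<1$, Theorems 1 and 2 show that the capacity region meets the line $R_a+R_b=c$ in exactly the set $\{(r_a(\mu),r_b(\mu)):\mu\in\mathcal M\}$.

## V. Symmetric Two-way Diamond Channel

Let $h_{a1}=h_{b2}=\sqrt\gamma$ and $h_{a2}=h_{b1}=\sqrt\beta$. This is the symmetry of Channel I in [1]. Put $m=C(\beta)$ and $\ell=C(\gamma+\beta)$, so that $c=2m$.

**Theorem 3.** *If $1+\gamma+\beta\ge(1+\beta)^3$, the sum capacity is $2m$, and the boundary of the capacity region contains all pairs*

$$\big((1+\delta)m,\,(1-\delta)m\big),\qquad|\delta|\le\frac{\ell-3m}{\ell-m}.$$

*If $\beta\le0.8$ and $1+\gamma+\beta<(1+\beta)^3$, the sum capacity is strictly less than $2m$.*

*Proof.* The first hypothesis says that $\ell\ge3m$. For $\delta\ge0$, take $\mu_2=\delta$, $\mu_5=0$, $\mu_{13}=m/\ell$ and $\mu_{14}=1-\delta-m/\ell$. Then (3) holds, and (2) becomes $(3-\delta)m\le(1-\delta)\ell$, which is the stated range. Apply Theorem 2, and use the mirror image for $\delta<0$.

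For the second assertion, suppose that the sum capacity is $2m$. Take $\mu$ from Theorem 1 and put $\nu=\mu_2+\mu_5$. Adding the two inequalities in (3), and likewise those in (4), gives

$$(1-\nu/2)m\le\mu_{13}\ell,\qquad(1-\nu/2)m\le\mu_{14}\ell.\tag{15}$$

Their sum implies $\ell\ge2m$. Hence $\gamma$ lies between $\beta(1+\beta)$ and $\beta(1+\beta)(2+\beta)$.

Here $\theta_1^2=\theta_2^2=\beta(1+\beta-\gamma)^2/\gamma$, which is convex in $\gamma$. Its values at the two endpoints are

$$(1+\beta)(1-\beta)^2\qquad\text{and}\qquad\frac{1+\beta}{2+\beta}\,(\beta^2+2\beta-1)^2.$$

The first is less than 1. The second is less than 1 when $\beta^2+2\beta\le2$. Beyond that point it increases with $\beta$, and at $\beta=0.8$ it is less than $0.99$.

So Theorem 1(b) applies, and (2) gives $(2-\nu)m\le\mu_{14}\ell$. Adding the first inequality of (15) yields $3(1-\nu/2)m\le(1-\nu)\ell$. Thus $\ell\ge3m$, a contradiction. ∎

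If $\ell\ge2m$, the pair $(m,m)$ satisfies every inequality of [1, Theorem 1] with $\mu_{13}=\mu_{14}=1/2$. For $\beta\le0.8$, the sum-rate bound of [1] is therefore strictly loose when $2m\le\ell<3m$ and exact when $\ell\ge3m$.

## VI. Two-way Diamond Channel with Full-Duplex Nodes

Now let all four nodes transmit and listen at all times, with unit power and no self-interference, as in [8]. The gains are again arbitrary.

**Theorem 4.** *If $\min\{C(\gamma_{a1}+\gamma_{b1}),C(\gamma_{a2}+\gamma_{b2})\}\ge2c$, the full-duplex capacity region is the square $0\le R_a,R_b\le c$.*

*Proof.* The cut between $\{A,R_1\}$ and $\{B,R_2\}$ bounds each rate by $c$.

For achievability, give $u_a,v_b$ rate $C_{a2}$ and $u_b,v_a$ rate $C_{b1}$. In block $k$, terminal $A$ sends $x_a(u_a^k,v_a^k,v_b^{k-2})$ and relay $R_1$ sends $x_1(v_a^{k-1},u_b^{k-3})$. Nodes $B$ and $R_2$ send the mirror images. Decode as in states 14 and 13 of Theorem 2.

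The delays are consistent: $v_b^k$ reaches $R_2$, $A$ and $R_1$ at the ends of blocks $k$, $k+1$ and $k+2$, after which $R_1$ decodes $u_b^k$. The decoding conditions at the relays are the hypothesis. The condition at $B$ is $\gamma_{b2}\ge\gamma_{a2}(1+\gamma_{b1})$, and it holds because the hypothesis gives

$$\gamma_{b2}\ge(1+\gamma_{a2})\big[(1+\gamma_{a2})(1+\gamma_{b1})^2-1\big].$$

The condition at $A$ is its mirror image. ∎

## VII. Numerical Results and Comparisons

We return to the symmetric half-duplex channel. None of the protocols in [1] uses state 14, so the following bound covers all of them and any time-sharing among them.

**Proposition 1.** *Every rate pair achievable without state 14 satisfies*

$$R_a+R_b\le2m-\frac{m^2}{m+C(\gamma)}.$$

*Proof.* Let $f$ be the fraction of time outside states $2,5,13$. At most one cross link is active at those times, so $R_a+R_b\le(2-f)m$.

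Next, add the cut-set bounds for $\{A\}$ and $\{B\}$. States $2,5,13$ contribute at most $m$ per use. In every other allowed state, at most one terminal transmits or at most one relay listens, so the contribution is at most $m+C(\gamma)$. Thus $R_a+R_b\le m+fC(\gamma)$. Eliminating $f$ gives the claim. ∎

At the threshold $\gamma=\beta(1+\beta)(2+\beta)$ we have $C(\gamma)<3m$, so this bound is below $7/8$ of the sum capacity. The table lists sum rates at the threshold, in bits per channel use. The two-way MDF sum rate is $2mC(\gamma)/(m+C(\gamma))$, by [1], [3].

| $\beta$ | $\gamma$ | Two-way MDF | Upper bound without state 14 | Sum capacity |
|---|---|---|---|---|
| 0.5 | 1.875 | 0.85 | 1.01 | 1.17 |
| 1 | 6 | 1.47 | 1.74 | 2 |
| 3 | 60 | 2.99 | 3.50 | 4 |
| 10 | 1320 | 5.19 | 6.05 | 6.92 |

## VIII. Conclusions

When the terminals have sufficiently strong links to different relays, the sum-rate bound of [1] is the fixed-schedule sum capacity. Reaching it requires adaptation at the terminals. In the symmetric channel it also requires state 14, as [1] anticipated. For symmetric channels with $\beta\le0.8$, the echo protocol reaches the bound $2C(\beta)$ exactly when any code can.

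Three questions remain open. We do not know whether the threshold of Theorem 3 is sharp for all $\beta$. The strict inequalities in Theorems 1(c) and 3 come without numerical values for the gaps. The half-duplex capacity region away from the line $R_a+R_b=c$ is not determined here.

## References

[1] Prathyusha V, S. Bhashyam and A. Thangaraj, "The Gaussian two-way diamond channel," arXiv:1310.1153, 2013.

[2] B. Schein and R. Gallager, "The Gaussian parallel relay network," in *Proc. IEEE ISIT*, 2000.

[3] H. Bagheri, A. S. Motahari and A. K. Khandani, "On the capacity of the half-duplex diamond channel," arXiv:0911.1426, 2009.

[4] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," arXiv:1606.01374, 2016.

[5] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139, 2021.

[6] D. Gündüz, Y. Liu and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

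[7] W. Nam, S.-Y. Chung and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] M. Ashraphijuo, V. Aggarwal and X. Wang, "On the capacity regions of two-way diamond channels," arXiv:1410.5085, 2014.

[9] A. Savard and L. Clavier, "On the two-way diamond relay channel with lattice-based compress-and-forward," in *Proc. IEEE WCNC*, 2018.

[10] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[12] T. J. Oechtering, C. Schnurr, I. Bjelakovic and H. Boche, "Broadcast capacity region of two-phase bidirectional relaying," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

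[14] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[15] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463, 2014.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[18] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.
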